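# The Advantage of Weak Learners for k-Term DNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-term DNF formula on $n$ variables cannot be learned to high accuracy by a hypothesis of the same form unless NP = RP. It can be learned weakly: Schapire (1990) observed that a disjunction of $k$ literals beats random guessing by $\Omega(n^{-k})$. This paper asks whether $k$ is the right exponent.

An algorithm is described whose hypothesis is a single conjunction and whose advantage is $\Omega(n^{-2(k+1)/3})$. In the other direction, advantage $n^{-\beta}$ is shown to yield an approximation ratio of roughly $N^{(4\beta+2)/k}$ for red-blue set cover. Under either of two well-known hardness conjectures, the best exponent is therefore $\Theta(k)$. Under Gap-ETH it is $\Omega(k/\log k)$ for learners running in time $n^{\mathrm{poly}(k)}$. The lower bounds extend to learners that output halfspaces.

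**Keywords.** PAC learning, weak learning, proper learning, DNF formulas, hardness of approximation.

## 1. Introduction

Schapire (1990) proved that a learner doing slightly better than chance can be turned into one of arbitrarily high accuracy. His construction changes the form of the hypothesis, and he used $k$-term DNF to show that this is unavoidable. Learning this class accurately with $k$-term hypotheses is NP-hard (Pitt and Valiant, 1988). Yet some constant or some disjunction of $k$ literals always has advantage $\Omega(n^{-k})$ over guessing, and exhaustive search finds it. Kearns (1988) gave a similar algorithm.

The example leaves a quantitative question, which does not seem to have been raised. How large an advantage can be found efficiently if the hypothesis must be a $k$-term DNF? A perfect hypothesis of this form always exists, so the only obstacle is computational. The answer matters for boosting, whose cost is polynomial in the inverse of the advantage.

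Earlier work leaves a wide range open. Blum and Singh (1990) learn the class with DNF formulas of $n^{k+O(1)}$ terms, and the best single term again gives exponent $k$ up to an additive constant. Khot and Saket (2008) showed that constant advantage is NP-hard already for $k=2$, and Ghoshal and Saket (2021) extended this to functions of constantly many halfspaces. Koch, Strassle and Tan (2024) rule out inverse-polynomial advantage for decision trees under a parameterized assumption, but their targets have unbounded size. None of these results excludes an advantage of $1/n$ for every fixed $k$.

Our first result is that the exponent can be lowered by a third. For every fixed $k$, a single conjunction with advantage $\Omega(n^{-2(k+1)/3})$ can be found in time $n^{O(k)}$. The conjunction may be long, and this is necessary: among hypotheses that read $n^{o(1)}$ variables, Schapire's exponent is optimal.

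The algorithm treats literals that are often false separately from those that are rarely false. Such a division is used by Peleg (2007) for covering problems and by Diakonikolas, Kane and Ren (2025) for agnostic learning of disjunctions. The rarely false literals are handled by a second-moment argument like that of Håstad and Venkatesh (2004).

Our second result is that a much smaller exponent would have strong consequences. From any weak learner we build an approximation algorithm for *red-blue set cover* (Carr, Doddi, Konjevod and Marathe, 2000). In learning terms, this is the problem of finding a conjunction that rejects all negative examples and as few positive examples as possible. Thus a good enough weak learner for noiseless $k$-term DNF would also fit conjunctions to corrupted data.

An exponent below $k/12-1/2$ would improve the $\tilde O(N^{1/3})$ ratio of Chlamtáč, Makarychev and Vakilian (2023). An exponent $o(k)$ would refute the Dense versus Random conjecture and, unless NP = RP, the sliding scale conjecture.

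The reduction gives each of the $k$ terms its own noisy copy of the covering instance. A cheap cover survives the noise in most copies, which makes the examples exactly consistent with a $k$-term DNF. A hypothesis that encodes no useful partial cover either is destroyed by the noise or sees each copy only faintly. Distributions of the kind introduced by Minsky and Papert (1969) then force $k/2$ faint signals to be multiplied together.

The algorithm and the reduction are unconditional. The resulting computational lower bounds are conditional, and for fixed $k$ we do not obtain them from NP ≠ RP alone.

## 2. Preliminaries

Instances are vectors $v\in\{0,1\}^n$. A *conjunction*, or *term*, is an AND of literals. A *$k$-term DNF* is an OR of at most $k$ terms, and both constant functions are allowed. Throughout, $k\ge 2$.

A learner receives independent examples, drawn from an arbitrary distribution and labeled by an unknown $k$-term DNF. The *advantage* of a hypothesis is its accuracy minus $1/2$. A learner *has advantage* $\gamma$ if, given $\delta$, it outputs a hypothesis of advantage at least $\gamma$ with probability at least $1-\delta$. It *has exponent* $\beta$ if $\gamma=\Omega(n^{-\beta})$, where the constant may depend on $k$. It is *proper* if its hypothesis is a $k$-term DNF.

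When the two labels are equally likely, we write
$$\operatorname{gap}(f)=\mathbf E[f(v)\mid \text{positive}]-\mathbf E[f(v)\mid\text{negative}].$$
A hypothesis $h$ with values in $\{0,1\}$ then has advantage $\operatorname{gap}(h)/2$.

An instance of *red-blue set cover* consists of $N$ elements, a list of $b$ blue subsets, and a list of red subsets with positive weights. The *cost* of a set $W$ of elements is the total weight of the red sets it meets. The goal is to meet every blue set at minimum cost. The problem is often stated with elements and sets exchanged, in which case $N$ is the number of sets. Cost is subadditive under unions.

The notation $\tilde O$ hides factors polylogarithmic in the size of the instance. Irrational sampling probabilities are understood to be rounded with negligible error.

## 3. Lowering the exponent

THEOREM 1. For every fixed $k$, there is a learner for $k$-term DNF with exponent $2(k+1)/3$. It runs in time $n^{O(k)}\,\mathrm{polylog}(1/\delta)$, and its hypothesis is a constant or a single conjunction.

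### 3.1. The algorithm

Suppose some literal of the target is false fairly often. Restricting attention to the instances on which it is false removes a term at a modest price. If there is no such literal, we may discard all the often false literals. A long random conjunction of the remaining ones is still usually true, and its correlation with the label turns out to have a large second moment.

For a set $H$ of literals, let $E_H$ be the event that all of them are false. Put
$$\theta=\frac{n^{-1/3}}{20},\qquad \kappa=\frac{20^{-k/2}\,n^{-2k/3}}{5},\qquad \gamma=\frac{\kappa}{2(k+n^{2/3}+1)}.$$
The algorithm appears in Figure 1.

```
draw a sample of size O((n + log(1/δ))/γ²)
let D be the uniform distribution on the sample
candidates ← the two constants
for each set H of at most k literals with D(E_H) > 0:
    L_H ← the literals that are false with probability
          at most n^(-2/3) under D conditioned on E_H
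    repeat ⌈(2/κ²) ln(2/δ)⌉ times:
        A ← keep each literal of L_H independently with probability θ
        C ← the conjunction of A and of the complements of H
        if |A| ≤ n^(2/3):
            write C = ℓ_1 ∧ ... ∧ ℓ_s
            add C to the candidates
            add C_t = ℓ_1 ∧ ... ∧ ℓ_(t-1) ∧ ¬ℓ_t for t = 1, ..., s
return the candidate with the least error under D
```
*Figure 1.* A proper weak learner for $k$-term DNF.

### 3.2. Correctness

We may assume that no term of the target contains a literal and its complement, so each has at most $n$ literals. Let $y\in\{-1,+1\}$ denote the label, and let $\operatorname{corr}(h)=\mathbf E_D[y\,h(v)]$. Call a term *alive* if it contains no literal of $H$. On $E_H$, all other terms are false.

LEMMA 1. There is a set $H$, leaving $k'\le k-|H|$ terms alive, such that $D(E_H)\ge n^{-2|H|/3}$ and every literal of every alive term lies in $L_H$.

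*Proof.* Start with $H=\emptyset$. While some alive term has a literal outside $L_H$, add that literal to $H$. Each step kills at least one term and multiplies $D(E_H)$ by more than $n^{-2/3}$. ■

LEMMA 2. For this $H$, the random conjunction $C$ satisfies $|\operatorname{corr}(C)|\ge\kappa$ with probability at least $\kappa^2$.

*Proof.* Let $\mathbf E'$ denote expectation under $D$ conditioned on $E_H$. Let $X(v)$ be the set of literals of $L_H$ that are false on $v$. There are $2n$ literals, so $\mathbf E'|X|\le 2n^{1/3}$. Hence
$$\mathbf E'\big[(1-\theta)^{|X|}\big]\ge 1-\theta\,\mathbf E'|X|\ge 0.9. \tag{1}$$

We have $\operatorname{corr}(C)=D(E_H)\,\Phi(A)$, where $\Phi(A)=\mathbf E'[\,y\cdot\mathbf 1(X\cap A=\emptyset)\,]$. Let $\xi_\ell$ be the indicator of $\ell\in A$, and put
$$\phi_\ell=\frac{\theta-\xi_\ell}{\sqrt{\theta(1-\theta)}},\qquad \sigma=\sqrt{\frac{\theta}{1-\theta}}.$$
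The products $\phi_S=\prod_{\ell\in S}\phi_\ell$ are orthonormal, and $1-\xi_\ell=(1-\theta)(1+\sigma\phi_\ell)$. Multiplying over $\ell\in X$ gives
$$\Phi=\sum_{S\subseteq L_H}\sigma^{|S|}c_S\,\phi_S,\qquad c_S=\mathbf E'\big[\,y\,(1-\theta)^{|X|}\,\mathbf 1(S\subseteq X)\,\big].$$
Therefore
$$\mathbf E_A[\Phi^2]\ge\sum_S\theta^{|S|}c_S^2. \tag{2}$$

Let $m^-$ be the contribution of the negative examples to the left side of Equation (1). If $m^-\le0.3$, then $c_\emptyset\ge0.3$, and so $\mathbf E_A[\Phi^2]\ge0.09$.

Otherwise, let $\mathcal S$ be the family of sets obtained by choosing one literal from each alive term. It has at most $n^{k'}$ members, each a subset of $L_H$ of size at most $k'$. An instance in $E_H$ is negative exactly when $X$ contains a member of $\mathcal S$. Thus only negative examples contribute to $c_S$ for $S\in\mathcal S$, and each of them contributes at least once. It follows that $\sum_{S\in\mathcal S}|c_S|\ge m^->0.3$. By Cauchy–Schwarz and Equation (2), $\mathbf E_A[\Phi^2]\ge0.09\,(\theta/n)^{k'}$.

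In both cases Lemma 1 gives
$$\mathbf E_A[\operatorname{corr}(C)^2]\ge 0.09\cdot20^{-k}\,n^{-4(|H|+k')/3}\ge2\kappa^2 .$$
Since $\operatorname{corr}(C)^2\le1$, the lemma follows. ■

The correlation may be negative, and the complement of a long conjunction is not a $k$-term DNF. This is the reason for the candidates $C_t$.

LEMMA 3. If $C$ has $s$ literals and $|\operatorname{corr}(C)|\ge\kappa$, then one of $C,C_1,\dots,C_s$ or one of the constants has advantage at least $g=\kappa/(2s+2)$ under $D$.

*Proof.* The advantage of $h$ is $\operatorname{corr}(h)-\mathbf E[y]/2$. Suppose all the listed advantages are below $g$. The constants give $|\mathbf E[y]|<2g$, so every listed conjunction has correlation below $2g$. Since $C+\sum_tC_t=1$,
$$\operatorname{corr}(C)=\mathbf E[y]-\sum_t\operatorname{corr}(C_t)>-2g(s+1).$$
Hence $|\operatorname{corr}(C)|<\kappa$, a contradiction. ■

*Proof of Theorem 1.* The expected size of $A$ is at most $n^{2/3}/10$. By a Chernoff bound, $\Pr[|A|>n^{2/3}]\le2^{-n^{2/3}}$, which is at most $\kappa^2/2$ for large $n$. By Lemmas 1–3, each trial with the right $H$ produces a candidate of advantage at least $\gamma$ under $D$ with probability at least $\kappa^2/2$. Some trial therefore succeeds with probability at least $1-\delta/2$.

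There are at most $4^n$ conjunctions. By Hoeffding's inequality, with probability at least $1-\delta/2$ each has true advantage within $\gamma/2$ of its advantage under $D$. The output thus has advantage at least $\gamma/2=\Omega(n^{-2(k+1)/3})$. The time bound is immediate from Figure 1, and the finitely many small values of $n$ are handled by exhaustive search. ■

### 3.3. Long hypotheses are necessary

The next lemma is used here and again in Section 4. It is a gapped form of the dual of Minsky and Papert's (1969) degree bound. Its first step follows Špalek (2008), and its second is a correction of the kind used by Bouland, Chen, Holden, Thaler and Vasudevan (2017).

LEMMA 4. Let $1\le K<k$ and $M=5k^3$. There are distributions $Z^+$ and $Z^-$ on $k\times M$ Boolean matrices, samplable in time $2^{O(k)}$, such that:

- a matrix drawn from $Z^+$ has at most $K$ nonzero rows;
- a matrix drawn from $Z^-$ has no zero row; and
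- any $K$ entries have the same joint distribution under $Z^+$ and $Z^-$.

*Proof.* Let $B=4k+1$ and $T=\{0,1\}\cup\{Bj^2:1\le j\le K\}$, a subset of $\{0,\dots,M\}$. For $t\in T$, let $\omega(t)$ be proportional to $1/\prod_{t'\in T\setminus\{t\}}(t-t')$, scaled so that $\omega(0)=1$. These are the weights of a divided difference of order $K+1$. They alternate in sign, and $\sum_t\omega(t)p(t)=0$ for every polynomial $p$ of degree at most $K$.

Using $\prod_{1\le i\le K,\,i\ne j}|j^2-i^2|=(K-j)!\,(K+j)!/(2j^2)$, we find
$$|\omega(Bj^2)|=\frac{2\,(K!)^2}{(Bj^2-1)\,(K-j)!\,(K+j)!}\le\frac{1}{2kj^2}.$$
These values sum to at most $1/k$. Normalize the negative and positive parts of $\omega$. This gives distributions $\mu$ and $\nu$ on $\{1,\dots,M\}$ and a number $\epsilon\le1/k$ with the following property: $\mu$ has the same first $K$ moments as the mixture that equals $0$ with probability $1-\epsilon$ and is drawn from $\nu$ otherwise.

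A *$\mu$-row* is a uniformly random row whose number of ones is drawn from $\mu$, and a *$\nu$-row* is defined likewise. Given the number of ones, the expected product of $d$ distinct entries is a polynomial of degree $d$ in that number. So for $1\le d\le K$, the product's expectation in a $\mu$-row is $\epsilon$ times its expectation in a $\nu$-row.

Next, for $I\subseteq[k]$ with $|I|\le K$, define
$$\pi(I)=\sum_{J\supseteq I,\ |J|\le K}(-1)^{|J\setminus I|}\epsilon^{|J|}=\epsilon^{|I|}\sum_{i=0}^{K-|I|}(-1)^i\binom{k-|I|}{i}\epsilon^i .$$
Since $k\epsilon\le1$, the terms of the last sum do not increase in magnitude, so $\pi(I)\ge0$. By Möbius inversion, $\sum_{I\supseteq J}\pi(I)=\epsilon^{|J|}$ whenever $|J|\le K$. In particular, $\pi$ is a probability distribution.

Let $Z^-$ consist of $k$ independent $\mu$-rows. For $Z^+$, draw $I$ from $\pi$, place independent $\nu$-rows in the positions of $I$, and set the other rows to zero. Consider a product of at most $K$ entries that touches exactly the rows in $J$. Under either distribution, its expectation is $\epsilon^{|J|}$ times the product of the corresponding $\nu$-row expectations. These expectations determine the joint distribution of any $K$ entries. ■

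THEOREM 2. For $n=5k^4N$, there are a $k$-term DNF and a distribution under which every function of $w$ variables has advantage at most $(w/N)^k$.

*Proof.* Arrange the variables in a $k\times M$ array of blocks of size $N$. Let term $r$ be the AND of all variables in row $r$. Choose the label by a fair coin, and draw a matrix $z$ from $Z^+$ or $Z^-$ accordingly, with $K=k-1$. Independently choose a uniformly random variable in each block. Set the chosen variable of block $(r,j)$ to $1-z_{rj}$, and set all other variables to $1$. The label then agrees with the target.

Fix the chosen variables. A function that reads at most $k-1$ of them has the same expectation under both labels. A given set of $w$ variables contains $k$ or more chosen variables with probability at most $(w/N)^k$. ■

## 4. From weak learning to covering

We now show that a much better weak learner would approximate red-blue set cover.

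THEOREM 3. Let $n=5k^4N$. Suppose a proper learner for $k$-term DNF on $n$ variables runs in time $T$ and has advantage $\gamma$ when $\delta=1/10$. Then red-blue set cover on $N$ elements can be approximated, with probability at least $2/3$, within a factor
$$O\big(k^5\,N^{2/k}\,\gamma^{-4/k}\,\log(N/\gamma)\,\log 2b\big).$$
The running time is polynomial in the size of the instance, $T$ and $2^k/\gamma$.

For fixed $k$, exponent $\beta$ thus gives ratio $\tilde O(N^{(4\beta+2)/k})$. The learner is only required to succeed on monotone read-once targets.

### 4.1. The covering procedure

Instances of optimum zero are trivial. By trying all relevant powers of two, we may assume that we know a number $\tau$ between the optimum and twice the optimum. Delete every element whose own cost exceeds $\tau$. Deleted elements are removed from all sets and are never output. Fix an optimal solution $W$, which contains no deleted element.

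Let $K=\lfloor k/2\rfloor$ and $M=5k^3$, and define
$$\lambda=\frac{\gamma}{2^k},\qquad q=\frac{\lambda^{2/k}}{kM},\qquad Q=\Big\lceil\frac{N+k+3}{\lambda}\Big\rceil,$$
$$\eta=(10\cdot2^kQ)^{-2/k},\qquad \rho=\frac{1+\ln Q}{\eta}.$$

The procedure works in rounds. Let $\mathcal P$ be the list of blue sets not yet met. Call a set of elements *cheap* if its cost is at most $\rho\tau$. Call it *useful* if it is cheap and meets more than a $q$ fraction of $\mathcal P$. Each round finds a useful set and adds it to the solution.

Every single element is cheap. If one of them is useful, the round is over. So we may assume that
$$\text{each element lies in at most a } q \text{ fraction of } \mathcal P. \tag{3}$$
In this case we call the learner.

### 4.2. The examples

A *noise set* is the union of a random collection of red sets, in which a red set of weight $w$ is included independently with probability $1-e^{-\eta w/\tau}$. It misses a given set $F$ with probability exactly $e^{-\eta\,\mathrm{cost}(F)/\tau}$.

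A *background* is a tuple $(B_1,\dots,B_k)$ of independent noise sets. Before running the learner, we draw a *pool* of $Q$ independent backgrounds and keep it fixed.

There is a variable for each triple $(r,j,i)\in[k]\times[M]\times[N]$. The variables with given $r$ and $j$ form *block* $(r,j)$. An example is generated as follows.

1. Choose the label by a fair coin, and draw $z$ from $Z^+$ or $Z^-$ accordingly.
2. Choose a background uniformly from the pool.
3. For each block, choose $P_{rj}\in\mathcal P$ uniformly and independently.
4. Set variable $(r,j,i)$ to $0$ if $i\in B_r$, or if $z_{rj}=1$ and $i\in P_{rj}$. Otherwise set it to $1$.

### 4.3. Correctness

LEMMA 5. With probability at least $4/5$, the pool has both of the following properties.

(a) Some monotone read-once $k$-term DNF labels every possible example correctly.

(b) For every row $r$ and every set $F$ that is not cheap, $B_r$ misses $F$ in at most a $\lambda$ fraction of the pool.

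*Proof.* A noise set meets $W$ with probability at most $\eta$. Since $k-K\ge k/2$, the probability that some background in the pool meets $W$ in $k-K$ or more rows is at most $Q\,2^k\eta^{k/2}=1/10$. Suppose that none does.

Let term $r$ be the AND of the variables $(r,j,i)$ with $j\in[M]$ and $i\in W$. In a negative example every row has some $z_{rj}=1$, and $P_{rj}$ meets $W$, so every term is false. In a positive example at least $k-K$ rows of $z$ are zero. In one of those rows $B_r$ misses $W$, so term $r$ is true. This gives (a).

A noise set misses a set that is not cheap with probability at most $e^{-\eta\rho}=1/(eQ)$. Put $s=N+k+3$, so that $s\le\lambda Q$. For fixed $r$ and $F$, the probability of $s$ or more misses in the pool is at most $\binom Qs(eQ)^{-s}\le e^{-s}$. A union bound shows that (b) fails with probability at most $k2^Ne^{-s}<1/10$. ■

For a conjunction $C$, let $F_{rj}$ be the set of elements $i$ for which variable $(r,j,i)$ occurs unnegated in $C$.

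LEMMA 6. Assume (3) and property (b). If none of the sets $F_{rj}$ is useful, then $|\operatorname{gap}(C)|\le4\lambda/3$.

*Proof.* Suppose first that some $F_{rj}$ is not cheap. The conjunction can be true only if $B_r$ misses $F_{rj}$. By (b), this has probability at most $\lambda$ under either label, so $|\operatorname{gap}(C)|\le\lambda$.

Otherwise, every $F_{rj}$ meets at most a $q$ fraction of $\mathcal P$. Fix the background. Given $z$, the blocks are independent, so
$$\Pr[C=1\mid z]=\prod_{r,j}\big(a_{rj}+z_{rj}\Delta_{rj}\big). \tag{4}$$
Here $a_{rj}\in\{0,1\}$ records whether the literals of $C$ in block $(r,j)$ are satisfied when $z_{rj}=0$. The sum $a_{rj}+\Delta_{rj}$ is the probability that they are satisfied when $z_{rj}=1$.

We claim that $|\Delta_{rj}|\le q$. There are three cases.

- If $a_{rj}=1$, the block can fail only when $P_{rj}$ meets $F_{rj}$. This has probability at most $q$.
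- If $B_r$ meets $F_{rj}$, the block always fails, and $\Delta_{rj}=0$.
- In the remaining case $a_{rj}=0$ because $C$ contains the negation of a variable $(r,j,i)$ with $i\notin B_r$. The block can succeed only when $i\in P_{rj}$, which has probability at most $q$ by (3).

Now expand Equation (4) as a polynomial in the entries of $z$. By Lemma 4, the monomials of degree at most $K$ contribute equally under the two labels. We have $kMq=\lambda^{2/k}\le1/4$ and $K+1\ge k/2$. So the other monomials contribute a difference of at most
$$\sum_{d>K}(kMq)^d\le\frac43\,\lambda^{2(K+1)/k}\le\frac43\,\lambda .$$
Averaging over the pool completes the proof. ■

### 4.4. Analysis

*Proof of Theorem 3.* Draw a pool and run the learner for at most $T$ steps. With probability at least $7/10$, both properties of Lemma 5 hold and the learner returns a $k$-term DNF $h$ with $\operatorname{gap}(h)\ge2\gamma$.

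By inclusion–exclusion, $h$ is a signed sum of fewer than $2^k$ conjunctions. One of them has $|\operatorname{gap}|\ge2\lambda$, so by Lemma 6 one of its sets $F_{rj}$ is useful. Usefulness can be checked directly. We therefore examine all these sets, and repeat the experiment a logarithmic number of times so that every round succeeds with high probability.

After at most $1+(\ln b)/q$ rounds, every blue set has been met. The total cost is at most $(1+(\ln b)/q)\,\rho\tau$. Finally,
$$1/q=O\big(k^4\gamma^{-2/k}\big),\qquad \rho=O\big(k\,(N/\gamma)^{2/k}\log(N/\gamma)\big),$$
which gives the stated ratio. All the steps run within the stated time. ■

## 5. Variations on the hypothesis class

The reduction makes little use of the form of the hypothesis. We consider three other forms.

### 5.1. Decision trees

A decision tree with $S$ leaves is a sum of at most $S$ conjunctions. Theorem 3 therefore holds for learners that output such trees, with $\gamma$ replaced by $\gamma/S$.

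### 5.2. Halfspaces

A halfspace can count zeros, so the examples need additional noise. We duplicate the variables, as Ghoshal and Saket (2021) do. We then pass from halfspaces to product functions by the Fourier transform, as do Gopalan, Kane and Meka (2015).

THEOREM 4. Fix $k$ and $\beta\ge0$ with $17(\beta+4)\le k$. Suppose a polynomial-time learner for $k$-term DNF has exponent $\beta$ and outputs halfspaces with arbitrary rational weights. Then red-blue set cover can be approximated within $\tilde O(N^{16(\beta+4)/k})$ in randomized polynomial time.

*Proof.* We run the learner with $n=N^4$, and we let $\gamma=\Omega(n^{-\beta})$ be its advantage.

*Extracting a product.* Frank and Tardos (1987) give a polynomial-time algorithm that replaces a rational vector in dimension $d$ by an integer vector with entries $2^{O(d^3)}$. The replacement preserves the sign of the inner product with every vector in $\{0,\pm1\}^d$. So we can write the learner's halfspace as $h(v)=g(\langle w,v\rangle\bmod m)$, where $w$ is integral, $m=2^{O(n^3)}$, and $g$ is the indicator of an interval in $\mathbb Z_m$.

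The Fourier coefficients of $g$ satisfy $|\hat g(t)|\le1/(1+|t|)$ for $|t|\le m/2$. These bounds sum to at most some $G=O(n^3)$, which is known in advance. Draw $t$ with probability proportional to $1/(1+|t|)$, and let $\chi(v)=\exp(2\pi\sqrt{-1}\,t\langle w,v\rangle/m)$.

If $\operatorname{gap}(h)\ge2\gamma$, then $\mathbf E_t|\operatorname{gap}(\chi)|\ge2\gamma/G$. Set $\lambda=\gamma/(5G)$. Since $|\operatorname{gap}(\chi)|\le2$ always, we have $|\operatorname{gap}(\chi)|\ge5\lambda$ with probability at least $\lambda$. The function $\chi$ is a product of one-variable functions of modulus one.

*The modified examples.* With this $\lambda$, put $q=\lambda^{2/k}/(3kM)$, and define $Q$, $\eta$ and $\rho$ as before. Let
$$L=4+8\ln(1/\lambda),\qquad R=\lceil 2LN^2/q^2\rceil .$$
Replace each variable $(r,j,i)$ by $R$ copies. The copies are independent fair bits if $i\in B_r$, and are all $1$ otherwise. Then, if $z_{rj}=1$, one uniformly random copy of each $i\in P_{rj}$ is set to $0$.

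Lemma 5 remains true when each term uses all the copies of its variables. The number of variables is $kMNR=\tilde O(N^{3+16(\beta+3)/k})$. For large $N$ this is at most $N^4$, and we pad with constant variables.

*Finding a useful set.* For a copy $c$, let $d_c\le2$ be the distance between the two values of its factor in $\chi$. Let $F_{rj}$ contain every element whose copies in block $(r,j)$ have $\sum_cd_c^2\ge2L$, and no element for which this sum is below $L$. Such sets can be computed with finite precision. Suppose that none of them is useful.

Assume first that some $F_{rj}$ is not cheap. Except with probability $\lambda$, the set $B_r$ contains some $i\in F_{rj}$. Condition on the sets $P_{rj}$ and on the copies that they set to $0$. All but at most one of the copies of $i$ remain independent fair bits. On a fair bit, the factor of copy $c$ has mean of modulus $\sqrt{1-d_c^2/4}\le e^{-d_c^2/8}$. Thus the conditional mean of $\chi$ has modulus at most $e^{-(L-4)/8}=\lambda$. It follows that $|\operatorname{gap}(\chi)|\le4\lambda$.

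Assume instead that all the sets are cheap. Given the background and $z$, the mean of $\chi$ has the form of Equation (4), with $|a_{rj}|\le1$. The set $P_{rj}$ meets $F_{rj}$ with probability at most $q$. When it does not, each of its elements changes the block's product by at most $\sqrt{2L/R}$ in expected modulus. Hence
$$|\Delta_{rj}|\le2q+N\sqrt{2L/R}\le3q .$$
For large $N$ we have $3kMq=\lambda^{2/k}\le1/4$, and the expansion in Lemma 6 gives $|\operatorname{gap}(\chi)|\le4\lambda/3$.

So $|\operatorname{gap}(\chi)|\ge5\lambda$ implies that some $F_{rj}$ is useful, and $\tilde O(1/\lambda)$ repetitions suffice in each round. As in Section 4.4, the ratio is $\tilde O(N^{2/k}\lambda^{-4/k})$. Since $1/\lambda=O(N^{4(\beta+3)})$, the theorem follows. ■

### 5.3. Majority votes

Suppose an efficient algorithm fits every sample of a $k$-term DNF with a strict majority vote of at most $S=n^\beta$ halfspaces. This is a depth-two threshold network with $S$ hidden units.

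On the sample, the voters have average advantage at least $1/(2S)$. Halfspaces have VC dimension $n+1$, so with $O(nS^2)$ examples the best voter has true advantage at least $1/(4S)$ with probability $9/10$. The algorithm is thus a weak learner with exponent $\beta$. The lower bounds for halfspaces in the next section therefore also bound the number of hidden units, although a network with $O(k)$ units always fits the sample.

## 6. Lower bounds on the exponent

It remains to supply hard covering instances. We use a standard construction (see Carr, Doddi, Konjevod and Marathe, 2000; Dinur and Safra, 2004).

A *$d$-ary constraint system* is a probability distribution on constraints, each involving $d$ variables. Its *value* is the largest probability with which one assignment satisfies a random constraint. Its *size* is the number of pairs consisting of a constraint and a satisfying assignment to that constraint's variables.

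LEMMA 7. A $d$-ary system of size $N$ can be converted in polynomial time into a covering instance on $N$ elements. If the value is $1$, the optimum is at most $1$. If the value is at most $s$, every solution costs at least $s^{-1/d}$.

*Proof.* The elements are the pairs just described. Each constraint gives one blue set, consisting of its pairs. For each variable $u$ and each value of $u$, the pairs assigning that value form a red set. Its weight is $1/d$ times the probability that a random constraint involves $u$. A satisfying assignment gives a solution of cost $1$.

Given a solution of cost $c$, let $L_u$ be the set of values of $u$ whose red sets it meets. For a constraint, let $A$ be the average of $|L_u|$ over its variables. Then $\mathbf E[A]=c$. Assign each variable a uniformly random member of $L_u$. Each constraint is satisfied with probability at least $\prod_u|L_u|^{-1}\ge A^{-d}$. By convexity, the value is at least $c^{-d}$. ■

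### 6.1. The exponent is linear

The *sliding scale conjecture* of Bellare, Goldwasser, Lund and Russell (1993) implies the following statement. For some constants $d$ and $\alpha>0$, it is NP-hard to distinguish $d$-ary systems of size $N$ and value $1$ from those of value at most $N^{-\alpha}$.

Separately, Chlamtáč, Makarychev and Vakilian (2023) prove that under the *Dense versus Random conjecture*, red-blue set cover has no efficient $N^{1/4-\epsilon}$ approximation for any $\epsilon>0$.

COROLLARY 1. Let $\beta(k)$ be the infimum of the exponents of polynomial-time proper learners for $k$-term DNF. Under the Dense versus Random conjecture,
$$\frac k{16}-\frac12\ \le\ \beta(k)\ \le\ \frac{2(k+1)}3 .$$
Under the sliding scale conjecture and NP ≠ RP, we also have $\beta(k)=\Theta(k)$. Under either assumption, the best exponent for halfspace hypotheses is $\Theta(k)$ as well.

*Proof.* The upper bounds are Theorem 1, since a conjunction is a halfspace. By Theorem 3, the first assumption forces $(4\beta+2)/k\ge1/4$. By Theorem 3 and Lemma 7, the second forces $(4\beta+2)/k\ge\alpha/d$; otherwise NP ⊆ BPP, and hence NP = RP. For halfspaces, use Theorem 4 in place of Theorem 3. ■

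### 6.2. Trading time for advantage

The randomized *Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017) states that, for some $c_0,\zeta>0$, no algorithm running in time $O(2^{c_0m})$ solves the following problem. Given a 3-CNF formula with $m$ clauses, decide whether it is satisfiable or whether every assignment falsifies at least a $\zeta$ fraction of its clauses.

COROLLARY 2. Under Gap-ETH there is a constant $c>0$ with the following property. For all fixed $a\ge k$, a learner for $k$-term DNF that runs in time $O(n^a)$ has exponent at least $ck/\log_2a-4$. This holds both for proper learners and for learners that output halfspaces.

*Proof.* We use an economical form of parallel repetition, in the manner of Dinur (2016). Let $t\le m$. Introduce a variable for each set of at most $t$ clauses, ranging over the assignments to their variables that satisfy them. If some such set has no satisfying assignment, reject at once. Also introduce a variable for each set of at most $t$ Boolean variables, ranging over its assignments.

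To draw a constraint, choose $t$ random clauses and a random variable from each. Require the assignment to the set of clauses to agree with the assignment to the set of variables. The constraint depends only on the multiset of choices, so the size is at most
$$N=\binom{3m+t}{t}\,8^t\le(87m/t)^t .$$

A satisfiable formula gives value $1$. Any assignment to the system is a strategy for the $t$-fold repetition of the clause–variable game. In the other case, therefore, Raz's (1998) parallel repetition theorem bounds the value by $2^{-c_1t}$, where $c_1>0$ depends only on $\zeta$. Lemma 7 gives a gap of $2^{c_1t/2}$ between the two optima.

We may assume that the exponent $\beta$ satisfies $17(\beta+4)\le k$, since otherwise the claim holds for any $c\le1/17$. The algorithms of Theorems 3 and 4 then run in time $N^{O(a)}$ and have ratio $\tilde O(N^{16(\beta+4)/k})$.

Take $t=\lfloor m/(c_2a^2)\rfloor$ for a sufficiently large constant $c_2$. Then $\log N=O(t\log a)$, and the running time is $O(2^{c_0m})$. By Gap-ETH, the ratio cannot be asymptotically smaller than the gap. Hence $(\beta+4)/k=\Omega(1/\log a)$. ■

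Learners running in time $n^{\mathrm{poly}(k)}$ thus need exponent $\Omega(k/\log k)$. An exponent independent of $k$ would require time $n^{2^{\Omega(k)}}$.

### 6.3. Logarithmically many terms

When $k$ may grow, a weaker assumption suffices.

COROLLARY 3. Let $0<\epsilon<1$. Unless NP has randomized quasi-polynomial-time algorithms, no proper learner running in time $n^{O(k)}$ has advantage $n^{-k/(\log n)^\epsilon}$ for all $k\le\log_2n$.

*Proof.* By the PCP theorem, the gap problem of Section 6.2 is NP-hard for some $\zeta>0$. Apply the same construction with $t=\lceil(\log m)^{1/\epsilon}\rceil$. Pad the covering instance to $N=(87m)^t$ elements, and take $k=\lceil\log_2N\rceil$.

The algorithm of Theorem 3 runs in quasi-polynomial time. The logarithm of its ratio is $O((\log N)^{1-\epsilon})=o(t)$, while the logarithm of the gap is $\Omega(t)$. ■

## 7. Conclusions and open problems

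The advantage $n^{-k}$ in Schapire's example is optimal for short hypotheses, but a long conjunction achieves roughly its two-thirds power. A further improvement to $n^{-o(k)}$ would give arbitrarily small polynomial approximation ratios for red-blue set cover. This remains so if the learner may output halfspaces.

We have not determined the leading constant. Under the Dense versus Random conjecture it lies between $1/16$ and $2/3$. The algorithm of Section 3 keeps all rarely false literals with the same probability, and a better choice of probabilities might lower the upper bound.

It is also open whether a linear exponent follows from NP ≠ RP alone. By Theorem 3, any polynomial NP-hardness factor for red-blue set cover would suffice. Conversely, could a good covering algorithm be turned into a better weak learner?
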